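\documentclass[envcountsect,envcountsame,11pt]{llncs}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\ALG}{\mathsf{ALG}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\mech}[2]{\par\medskip\noindent\fbox{\parbox{0.97\textwidth}{\textbf{#1}#2}}\par\medskip}

\begin{document}

\title{Budget Feasible Mechanisms on Matroids\\ with Any Number of Budgets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Leonardi, Monaco, Sankowski and Zhang gave a truthful constant-factor mechanism for buying an independent set of a matroid under one budget. We study buyers whose payments must respect $k$ overlapping budgets or, more generally, lie in a compact downward-closed region $P$.

For additive values on any matroid and any convex $P$, we give a deterministic truthful mechanism whose payments lie in $(1+\delta)P$ and whose ratio against the optimum for $P$ depends only on $\delta>0$. The ratio is at most $18$ for $\delta=1$. For $k$ budgets and costs of at most a $1/(2\ln 6k)$ fraction of each budget, we give a polynomial-time mechanism that respects all budgets and has ratio $O(\ell)$ for monotone submodular values on the intersection of $\ell$ matroids. For XOS values on any independence system, we obtain ratio $O(\log\log k)$ with doubled budgets, and a constant ratio with the original budgets when costs are at most a $(\ln 6k)^{-3}$ fraction of each. Finally, for $n$ sellers with monotone subadditive values and any $P$, convex or not, we obtain ratio $O(\log^2 n)$ with payments in $P$. The last three mechanisms are randomized and universally truthful. Only the second of the four runs in polynomial time.
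\end{abstract}

\section{Introduction}
In a procurement auction, a buyer purchases items or services from sellers who know their own costs. A \emph{budget feasible mechanism}~\cite{singer} makes truthful bidding a dominant strategy and keeps the total payment within a budget. It is compared with the best purchase that the buyer could afford if the costs were public. Leonardi, Monaco, Sankowski and Zhang~\cite{lmsz} showed that the ratio stays constant when the purchase must also be independent in a matroid.

Their model allows rich constraints on \emph{what is bought}, but only one constraint on \emph{what is paid}. A public agency or a company typically has many: limits per department and per quarter, earmarked funds, and caps on risk. These limits overlap, so one payment counts against several of them. We ask whether the cost of truthfulness grows with their number.

The standard tools are tied to a single budget. They set one exchange rate between value and money, either by lowering it until the purchase is affordable or by estimating it from a sample. With $k$ budgets there are $k$ shadow prices. The right prices depend on which set is bought, and a seller may be able to move them with its bid. Replacing the budgets by one constraint on the sum of their loads loses a factor $k$ even when they are disjoint.

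\medskip\noindent{\bf Our Results.}
Let $P$ be the compact, downward-closed set of allowed payment vectors. For $k$ budgets, write $K=\ln(6k)$ and measure each cost by the largest fraction of a budget that it uses. All our mechanisms are individually rational, and the randomized ones are universally truthful.
\begin{enumerate}
\item For additive values on a matroid and \emph{every convex} $P$, a deterministic truthful mechanism pays within $(1+\delta)P$ and has ratio $O(\delta^{-1}\log(2/\delta))$, for $0<\delta\le1$ (Section~\ref{sec:matroids}). The ratio does not depend on the number of sellers, on the number of constraints, or on the costs. Variants have constant ratio with expected payments in $P$, or with all payments in $P$ when there are $k$ budgets and costs are at most $1/(8K)$.
\item For monotone submodular values on the intersection of $\ell$ matroids, $k$ budgets, and costs at most $1/(2K)$, a randomized polynomial-time mechanism respects all budgets and has ratio $80\ell+108$ (Section~\ref{sec:intersections}).
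\item For XOS values on any independence system and $k$ budgets, a randomized mechanism has ratio $O(\log\log k)$ with doubled budgets. If costs are at most $K^{-3}$, it has constant ratio and respects the original budgets (Section~\ref{sec:xos}).
\item For monotone subadditive values on any independence system and \emph{every} $P$, a randomized mechanism pays within $P$ and has ratio $O(\log^2 n)$, where $n$ is the number of sellers (Section~\ref{sec:subadditive}).
\end{enumerate}
Results 1, 3 and 4 concern the cost of incentives alone, and those mechanisms are not efficient. The constants in Result 3 are large. We do not know whether a constant ratio is possible with payments always in $P$ and no bound on the costs.

\medskip\noindent{\bf Related Work.}
For one budget and additive values, the optimal randomized ratio is $2$~\cite{cgl,gjlz}, and it is $e/(e-1)$ in large markets~\cite{agn}. Constant ratios are known for submodular~\cite{singer}, XOS and subadditive values~\cite{bcgl}. Leonardi et al.~\cite{lmsz} and Amanatidis, Birmpas and Markakis~\cite{abm} treat additive values on matroids and other independence systems. Amanatidis, Kleer and Sch\"afer~\cite{aks} obtain ratio $O(\ell)$ for submodular values on $\ell$-systems. All of these results assume one budget.

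The closest work is by Neogi, Pashkovich and Swamy~\cite{nps24}. They introduced general payment constraints and adapted their mechanisms to give guarantees in that model. They also stressed selection rules that a winner cannot influence, and they later used VCG auctions at a fixed exchange rate~\cite{nps25}. We rely on both ideas. We are not aware of an earlier ratio independent of the number of overlapping budgets, even for additive values and small costs.

Several other ingredients are borrowed. Section~\ref{sec:matroids} applies VCG to the Nash bargaining objective~\cite{nash}, as Cole, Gkatzelis and Goel~\cite{cgg} did in fair division. Section~\ref{sec:intersections} combines the swap rule of streaming algorithms~\cite{ck,cgq}, multiplicative weights in random order~\cite{ad,gm}, and doubling phases~\cite{bggst}. Section~\ref{sec:xos} uses the sampling step of~\cite{bcgl}, sparse mixed strategies~\cite{ly}, and stability under noise~\cite{gh,kv,mt}. Section~\ref{sec:subadditive} uses the symmetric pricing game of~\cite{bcgl} and a random order on feasible sets. Such an order also appears in recent work on clock auctions~\cite{clock}.

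\section{Preliminaries}\label{sec:prelim}
\paragraph{Matroids and valuations.}
Let $E$ be a set of $n$ sellers. An \emph{independence system} is a family $\I\subseteq 2^E$ closed under taking subsets. We assume that it contains all singletons. It is a \emph{matroid} if, for all $X,Y\in\I$, there is $D\subseteq Y\setminus X$ with $X\cup D\in\I$ and $|D|\ge|Y|-|X|$.

The buyer has a public monotone valuation $v$ with $v(\emptyset)=0$, not identically zero. It is \emph{XOS} if it is a maximum of nonnegative additive functions, and \emph{subadditive} if $v(X\cup Y)\le v(X)+v(Y)$. Monotone submodular functions are XOS, and XOS functions are subadditive. Let $\tau$ be a seller of largest singleton value.

\paragraph{Payment regions.}
For a vector $x$, let $x(S)=\sum_{i\in S}x_i$, and let $x_S$ be $x$ with the entries outside $S$ set to zero. A \emph{payment region} is a public compact set $P\subseteq\mathbb{R}_{\ge0}^E$ such that $0\le x\le y\in P$ implies $x\in P$. We discard sellers who cannot be paid at all, and rescale each coordinate so that the largest allowed payment to each seller is $1$.

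The case of \emph{$k$ budgets} is $P=\{p\ge0:Ap\le\one\}$, where $A$ is a nonnegative $k\times n$ matrix. After rescaling, every column of $A$ has largest entry $1$. We put $K=\ln(6k)$.

Seller $i$ has a private cost $c_i>0$ and declares a bid $d_i>0$. As in~\cite{lmsz}, every seller alone is affordable, so $c_i\le1$. Assumptions on costs are used only to bound ratios. All other properties hold for arbitrary positive costs and bids.

\paragraph{Individual Rationality and Truthfulness.}
A mechanism buys a set $W\in\I$ and pays only its members. It is \emph{individually rational} if each winner receives at least its bid. It is \emph{truthful} if bidding $c_i$ maximizes seller $i$'s payment minus incurred cost, whatever the other bids. A distribution over such mechanisms is \emph{universally truthful}.

\paragraph{Budget Feasibility.}
A mechanism is \emph{$\sigma$-feasible} if its payment vector always lies in $\sigma P$. It is \emph{budget feasible} if this holds with $\sigma=1$.

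\paragraph{Competitiveness.}
Let $\OPT=\max\{v(S):S\in\I,\ c_S\in P\}$. A mechanism is \emph{$\alpha$-competitive} if $\Ex[v(W)]\ge\OPT/\alpha$ under truthful bids. The benchmark uses $P$ even when the mechanism may use $\sigma P$.

\paragraph{Two standard tools.}
All ties are broken by fixed orders that do not depend on the bids. The first lemma is the usual VCG argument.

\begin{lemma}\label{lem:threshold}
Fix a seller $i$ and the other bids. A rule chooses the highest-scoring of finitely many alternatives, some of which do not contain $i$. Alternative $\alpha$ has score $b(\alpha)-\varphi(d_i)$ if it contains $i$, and $b(\alpha)$ otherwise. Here $b$ does not depend on $d_i$, and $\varphi$ is continuous, strictly increasing and unbounded above. Suppose $i$ is chosen at some bid, and define its \emph{threshold} $t_i$ by
\[
\varphi(t_i)=\max_{\alpha\ni i}b(\alpha)-\max_{\alpha\not\ni i}b(\alpha).
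\]
Then $i$ is chosen if $d_i<t_i$ and is not chosen if $d_i>t_i$. All bids at which $i$ is chosen give the same alternative.
\end{lemma}
\begin{proof}
Neither the best alternative with $i$ nor the best one without $i$ depends on $d_i$. Their scores differ by $\varphi(t_i)-\varphi(d_i)$. \qed
\end{proof}

The second lemma is randomized rounding with alterations, as in~\cite{bkns}.

\begin{lemma}\label{lem:thin}
Suppose each column of $A$ has at most $\Delta$ nonzero entries. Let $\sigma\ge1$, and let $x\ge0$ satisfy $Ax\le\sigma\one$ and $x_i\le 1/(2\ln 6\Delta)$ for all $i$. For every $a\ge0$ there is a set $X$ with $Ax_X\le\one$ and $a(X)\ge a(E)/(8\sigma)$.
\end{lemma}
\begin{proof}
Put $\eta=1/(2\ln6\Delta)$. Let $Y$ contain each seller independently with probability $1/(4\sigma)$. Let $X$ consist of those $i\in Y$ for which $(Ax_Y)_j\le1$ whenever $A_{ji}>0$. Then $Ax_X\le\one$.

Since $e^z\le1+2z$ on $[0,1]$, we have $\Ex[\exp((Ax_{Y-i})_j/\eta)]\le\exp(1/(2\eta))$. Given $i\in Y$, budget $j$ is violated only if $(Ax_{Y-i})_j>1-\eta$. By Markov's inequality this has probability at most $\exp(1-1/(2\eta))=e/(6\Delta)<1/(2\Delta)$. Hence $\Pr[i\in X]\ge1/(8\sigma)$ for every $i$. \qed
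\end{proof}

\section{Mechanisms for Matroids}\label{sec:matroids}
In this section $\I$ is a matroid, $v(S)=w(S)$ for positive weights $w_i$, and $P$ is convex.

The mechanism chooses a set and its prices together. It maximizes a weighted sum of the logarithms of price divided by bid. The logarithm separates bids from prices, so Lemma~\ref{lem:threshold} applies with no exchange rate to estimate. It also means that halving all prices costs the same amount per unit of weight, whatever the prices are. By convexity, halving frees half of the payment region, and the exchange property lets us spend that half on additional sellers.

One difficulty remains: a light seller with a tiny cost could displace a heavy one. We therefore impose independence only among sellers of similar weight, and resolve the other conflicts at the end.

\mech{Mechanism 1}{ (matroid, convex $P$, parameter $\sigma>1$)
\begin{enumerate}
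\item Round each $w_i$ down to a power of two $\hat w_i$, and let $E_j=\{i:\hat w_i=2^j\}$. Call $S$ \emph{layered} if $S\cap E_j\in\I$ for all $j$.
\item For each layered $S$, fix $q^S\in\sigma P$ maximizing $\sum_{i\in S}\hat w_i\ln q_i$.
\item Choose a layered set $S^*$ maximizing $F(S)=\sum_{i\in S}\hat w_i\ln(q^S_i/d_i)$.
\item Buy a maximum-weight independent subset $W$ of $S^*$. Pay each $i\in W$ its threshold for belonging to $S^*$.
\end{enumerate}}

Step 2 is well defined because $\sigma P$ is compact and, being convex, contains a strictly positive vector. Define
\[
\rho(\sigma)=\inf_{1/\sigma<\varepsilon<1}\frac{\ln(1/(1-\varepsilon))}{\ln(\varepsilon\sigma)}.
\]

\begin{theorem}\label{thm:matroid}
For additive values on a matroid, any convex payment region and any $\sigma>1$, Mechanism 1 is deterministic, individually rational, truthful, $\sigma$-feasible and $4(1+\rho(\sigma))$-competitive. The ratio is at most $8$ for $\sigma=4$, at most $18$ for $\sigma=2$, and at most $4+12\delta^{-1}\ln(4/\delta)$ for $\sigma=1+\delta\le2$.
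\end{theorem}

\subsection{Approximation}
Let the bids be truthful, and let $O$ be an optimal set.

\begin{lemma}\label{lem:mix}
$\hat w(O)\le(1+\rho(\sigma))\,\hat w(S^*)$.
\end{lemma}
\begin{proof}
Apply the exchange property to $S^*\cap E_j$ and $O\cap E_j$ for each $j$. This gives $D\subseteq O\setminus S^*$ such that $S^*\cup D$ is layered and $\hat w(D)\ge\hat w(O)-\hat w(S^*)$.

Fix $\varepsilon\in(1/\sigma,1)$. By convexity, $q=(1-\varepsilon)q^{S^*}+\varepsilon\sigma c_O$ lies in $\sigma P$. It satisfies $q_i\ge(1-\varepsilon)q^{S^*}_i$ on $S^*$ and $q_i\ge\varepsilon\sigma c_i$ on $D$. Therefore
\[
F(S^*)\ge F(S^*\cup D)\ge F(S^*)+\hat w(S^*)\ln(1-\varepsilon)+\hat w(D)\ln(\varepsilon\sigma).
\]
Taking the infimum over $\varepsilon$ gives $\hat w(D)\le\rho(\sigma)\hat w(S^*)$. \qed
\end{proof}

\begin{lemma}\label{lem:merge}
$w(W)\ge\hat w(S^*)/2$.
\end{lemma}
\begin{proof}
Let $G$ be the independent set built greedily from $S^*$ in decreasing order of $\hat w$, and let $G_j=\{i\in G:\hat w_i\ge2^j\}$. The set $G_j$ is a maximal independent subset of $\{i\in S^*:\hat w_i\ge2^j\}$. Since $S^*\cap E_j$ is independent, $|G_j|\ge|S^*\cap E_j|$. Thus
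\[
w(W)\ge\hat w(G)=\sum_{j\in\mathbb{Z}}2^{j-1}|G_j|\ge\hat w(S^*)/2. \tag*{\qed}
\]
\end{proof}

Since $w(O)\le2\hat w(O)$, the ratio is at most $4(1+\rho(\sigma))$. For $\sigma=4$ take $\varepsilon=1/2$, and for $\sigma=2$ take $\varepsilon=3/4$. For $\sigma=1+\delta$ take $\varepsilon=(1+\delta/2)/(1+\delta)$, so that $1-\varepsilon\ge\delta/4$ and $\ln(\varepsilon\sigma)\ge\delta/3$.

\subsection{Truthfulness}
Lemma~\ref{lem:threshold} applies to Step 3 with $\varphi(d_i)=\hat w_i\ln d_i$. All bids that place $i$ in $S^*$ produce the same $S^*$, and hence the same $W$. So either $i$ never wins, or it wins below $t_i$, loses above $t_i$, and is paid $t_i$ when it wins. In both cases truthful bidding is optimal.

\subsection{Individual Rationality}
A winner belongs to $S^*$, so its bid is at most its payment $t_i$.

\subsection{Budget Feasibility}
Let $i\in S^*$. The set $S^*-i$ is layered, and $q^{S^*}$ is a candidate for it in Step 2. Hence
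\[
\hat w_i\ln(t_i/d_i)=F(S^*)-\max_{S\not\ni i}F(S)\le F(S^*)-F(S^*-i)\le\hat w_i\ln(q^{S^*}_i/d_i).
\]
The payment vector is therefore dominated by $q^{S^*}\in\sigma P$. This completes the proof of Theorem~\ref{thm:matroid}.

\subsection{Remarks}
The enlargement of $P$ can be removed in two ways.

\begin{corollary}\label{cor:exact}
Consider additive values on a matroid.
\begin{enumerate}
\item[(a)] For every convex $P$, there is an individually rational, universally truthful, $32$-competitive mechanism whose expected payment vector lies in $P$.
\item[(b)] Suppose each seller counts against at most $\Delta$ of the budgets and all costs are at most $1/(8\ln6\Delta)$. Then there is a deterministic, individually rational, truthful, budget feasible and $256$-competitive mechanism.
\end{enumerate}
\end{corollary}
\begin{proof}
For (a), run Mechanism 1 with $\sigma=4$ with probability $1/4$, and otherwise buy nothing.

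For (b), run it with $\sigma=4$ on the region $P/4$. This is allowed because the proof of Theorem~\ref{thm:matroid} used neither the rescaling nor the assumption $c_i\le1$. Lemma~\ref{lem:thin}, with $x=4c_O$ and $a=w_O$, shows that the optimum for $P/4$ is at least $\OPT/32$. \qed
\end{proof}

For $\sigma<2$, no polynomial-time algorithm has the guarantee of Theorem~\ref{thm:matroid} unless $\mathrm{P}=\mathrm{NP}$, even with public costs. Take the vertices of a graph as sellers, with unit costs and weights and $\I=2^E$. Impose $p_i\le1$ for each vertex and $p_i+p_j\le1$ for each edge. The affordable sets are then the stable sets, and the largest stable set is hard to approximate~\cite{zuckerman}. Efficient budget feasible mechanisms with constant ratio thus need a further assumption, such as small costs.

\section{Mechanisms for matroid intersections}\label{sec:intersections}
Now let $\I$ be the intersection of $\ell$ matroids, let $v$ be monotone submodular, and let $P$ be given by $k$ budgets. Put $\eta=1/(2K)$.

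The mechanism visits sellers in random order and makes at most one offer to each. An offer is the seller's marginal value divided by a rate, and the rate is higher on heavily loaded budgets. An accepted offer is an option for the buyer, who may later drop it.

\mech{Mechanism 2}{ (submodular values, $\ell$ matroids, $k$ budgets)
\begin{enumerate}
\item Offer $\tau$ the price $1$. Let $S_0=\{\tau\}$ if it accepts, and $S_0=\emptyset$ otherwise. This completes phase $0$.
\item Order the other $m=n-1$ sellers uniformly at random, and visit the first $\lceil m/2\rceil$ of them. Phase $s\ge1$ has target $V_s=2^{s+1}v(\tau)$. It starts with $B_s=S_s=\emptyset$ and loads $L_j=0$. On visiting $i$ in phase $s$:
\begin{enumerate}
\item Let $g_i=v(B_s+i)-v(B_s)$. For each matroid in which $S_s+i$ is dependent, take an element of least $g$, other than $i$, from the circuit in $S_s+i$. Let $C_i$ be the set of these elements. If $g_i<2g(C_i)$, skip $i$.
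\item Otherwise let $\lambda_j=e^{L_j/\eta}/\sum_{j'}e^{L_{j'}/\eta}$ and $y_i=(A^\top\lambda)_i$. Offer $i$ the price $p_i=\min\{\eta,\ g_i/(4V_sy_i)\}$.
\item If $d_i\le p_i$, add $i$ to $B_s$, replace $S_s$ by $(S_s\setminus C_i)+i$, and add $A_{ji}p_i$ to each $L_j$. If now $v(B_s)\ge V_s$, phase $s$ is complete and phase $s+1$ begins.
\end{enumerate}
\item Buy the set $S_s$ of the last complete phase at the accepted prices.
\end{enumerate}}

\begin{theorem}\label{thm:intersection}
For monotone submodular values on the intersection of $\ell$ matroids and $k$ budgets, Mechanism 2 is individually rational, universally truthful and budget feasible. It runs in polynomial time given value and independence oracles. If all costs are at most $1/(2\ln6k)$, it is $(80\ell+108)$-competitive.
\end{theorem}

\subsection{Obtaining $O(\ell)$ approximation}
Let $O$ be optimal, and let $O_s$ be the set of its members visited in phase $s\ge1$. Define $y_i$ by the formula of Step 2(b) for every visited seller, including skipped ones. Put $X_s=\sum_{i\in O_s}y_ic_i$.

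\begin{lemma}\label{lem:phase}
At the end of each phase $s\ge1$, complete or not, $S_s\in\I$ and
\[
v(S_s)\ge v(B_s)/2,\qquad v(O_s)\le(2\ell+1)v(B_s)+4V_sX_s.
\]
\end{lemma}
\begin{proof}
Removing $C_i$ breaks the unique circuit in each matroid, so $S_s\in\I$. We have $v(B_s)=g(B_s)$. Each accepted seller $i$ removes $g$-weight at most $g_i/2$ from $S_s$. By submodularity, $v(S_s)\ge g(S_s)\ge g(B_s)/2$.

Submodularity also gives $v(O_s)\le v(B_s)+g(O_s\setminus B_s)$. A seller $i\in O_s$ who refused has $p_i<c_i\le\eta$, so $g_i<4V_sy_ic_i$. It remains to bound the skipped sellers.

Let $b_h(i)$ be the $g$-weight of the element taken for matroid $h$ in Step 2(a), or $0$ if none is taken. If $b_h(i)\ge t>0$, then $i$ is spanned in matroid $h$ by $\{i'\in B_s:g_{i'}\ge t\}$. Since $O_s$ is independent,
\[
|\{i\in O_s:b_h(i)\ge t\}|\le|\{i'\in B_s:g_{i'}\ge t\}|.
\]
Integrating over $t$ gives $\sum_{i\in O_s}b_h(i)\le g(B_s)$. A skipped seller has $g_i<2\sum_hb_h(i)$, so the skipped sellers of $O_s$ contribute at most $2\ell\, v(B_s)$. \qed
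\end{proof}

\begin{lemma}\label{lem:order}
The sum $X=\sum_{s\ge1}X_s$ satisfies $\Ex[X]\le1$.
\end{lemma}
\begin{proof}
The probability vector $\lambda$ at the $t$-th visit is determined by the earlier visits. It satisfies $\sum_{i\in O}(A^\top\lambda)_ic_i=\lambda^\top Ac_O\le1$. The $t$-th seller is uniform among the $m-t+1$ remaining ones. Hence $\Ex[X]\le\sum_{t\le\lceil m/2\rceil}1/(m-t+1)\le1$. \qed
\end{proof}

Let $f\ge1$ be the final, incomplete phase, which may be empty, and let $\ALG$ be the value bought. Then $\ALG\ge V_f/4$. For $f\ge2$ this follows from Lemma~\ref{lem:phase}, and for $f=1$ from $V_1=4v(\tau)$. We also have $v(B_s)\le V_s+v(\tau)\le5V_s/4$ and $\sum_{s\le f}V_s\le2V_f$.

Let $U$ consist of $\tau$ and the visited sellers. Subadditivity and Lemma~\ref{lem:phase} give
\[
v(O\cap U)\le V_f\Bigl(\tfrac14+\tfrac52(2\ell+1)+4X\Bigr)\le\ALG\cdot(20\ell+11+16X).
\]
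Each seller lies in $U$ with probability at least $1/2$. Since $v$ is XOS, $\Ex[v(O\cap U)]\ge\OPT/2$. As $v(O\cap U)\le\OPT$, it follows that $\Ex[\sqrt{v(O\cap U)}]\ge\sqrt{\OPT}/2$. The Cauchy--Schwarz inequality and Lemma~\ref{lem:order} now yield
\[
\OPT/4\le\Ex[\ALG]\cdot(20\ell+27).
\]

\subsection{Preserving truthfulness and budget feasibility}
Fix the order. Each seller receives at most one offer, which does not depend on its bid. The bid only determines whether the offer is accepted. So the mechanism is truthful and individually rational.

Paying $1$ to $\tau$ alone is feasible. For a phase $s\ge1$, consider $\Psi=\eta\ln\sum_je^{L_j/\eta}$. This potential bounds every load and starts at $\eta\ln k$. We have $A_{ji}p_i\le\eta$, and $e^z\le1+(e-1)z$ on $[0,1]$. An accepted offer therefore raises $\Psi$ by at most $(e-1)y_ip_i\le g_i/(2V_s)$. Before the last acceptance, $g(B_s)<V_s$. The last acceptance adds at most $\eta$ to any load. Every load is thus at most $\eta\ln k+1/2+\eta\le1$.

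The mechanism makes one pass over the sellers. The proofs remain valid if $y_i$ is replaced by an estimate in $[0.9y_i,y_i]$, because $e-1<1.8$. Polynomial precision is therefore enough. This proves Theorem~\ref{thm:intersection}.

\section{Applications}
\noindent{\bf Earmarked Funds.} A buyer holds several funds, each usable for a given subset of the sellers, and may split a payment among eligible funds. The payable vectors form a convex region that can have exponentially many facets. For additive values on a matroid, Theorem~\ref{thm:matroid} gives a constant ratio once every fund grows by any fixed percentage.

\smallskip\noindent{\bf Scheduling with Cash Flow.} Unit jobs with deadlines form the scheduling matroid considered in~\cite{lmsz}. Suppose each payment falls due on a known one of $T$ dates, and spending is limited in every interval of dates. There are at most $T^2$ budgets. Theorem~\ref{thm:intersection} gives a constant ratio in polynomial time if each cost is at most a $1/(2\ln 6T^2)$ fraction of every limit that applies to it.

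\smallskip\noindent{\bf Risk Limits.} Every monotone norm of the payment vector defines a convex region. Examples are the sum of the largest few payments and the worst-case total over a bounded set of possible currency rates. For additive values on a matroid, Theorem~\ref{thm:matroid} and Corollary~\ref{cor:exact}(a) cover any combination of such limits.

\section{XOS functions}\label{sec:xos}
Both previous mechanisms improve a solution by adding sellers to it. This fails for XOS values and general independence systems, where two good solutions may be incompatible. We show that the number of budgets still has little effect.

\begin{theorem}\label{thm:xos}
Consider an XOS valuation on any independence system, $k$ budgets, and a public bound $\eta\le1$ on the costs. There is an individually rational, universally truthful, $2$-feasible mechanism with ratio $O(\log(2+\eta K^3))$. If $\eta\le1/(2K)$, it is budget feasible.
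\end{theorem}
The choice $\eta=1$ gives ratio $O(\log\log k)$ with doubled budgets. The choice $\eta=K^{-3}\le1/(2K)$ gives a constant ratio with the original budgets.

\subsection{Model}
If the shadow prices of the optimal solution were known, we could run a VCG auction at the rates they define. We let the bids choose the shadow prices, and add noise so that no seller can change \emph{its own} rate. A seller may still change the rates of sellers with lower rates. To arrange this, we describe the prices from coarse to fine and use less noise at finer levels.

The core of the mechanism receives a set $G$ of sellers and a target value $V>0$. Until Section~\ref{sec:xosmech}, scale $v$ so that $V=1$. Put
\[
\theta=2^{-29}K^{-3},\qquad R=\lceil\log_2(16k)\rceil,
\]
and note that $R+1\le4K$.

A \emph{list} is a sequence $J=(j_1,\dots,j_{2^R})$ of budgets, with repetitions allowed. For $0\le r\le R$, its \emph{level-$r$ prefix} $J^r$ consists of its first $2^r$ entries. Let $r_J(i)$ be the least $r$ with $\sum_{t\le2^r}A_{j_ti}\ge1$, or $R$ if there is no such $r$. The \emph{rate} of seller $i$ is
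\[
y^J_i=2^{-r_J(i)}/32.
\]
We call $J^{r_J(i)}$ the \emph{deciding prefix} of $i$. All lists that extend it give $i$ the same rate.

Let $S\subseteq G$ be independent. A vector $q\in P$ supported on $S$ is \emph{admissible} for $(J,S)$ if
\[
q_i\le2^{10}\theta\ \text{ for all }i,\qquad \sum_{i\in X}y^J_iq_i\le v(X)\ \text{ for all }X\subseteq S.
\]
Fix an admissible $q^{J,S}$ that maximizes $\sum_iy^J_iq_i$, and define
\[
F(J,S)=\sum_{i\in S}y^J_i(q^{J,S}_i-d_i),\qquad F(J)=\max_SF(J,S).
\]
Setting $q_i=0$ in an admissible vector makes it admissible for $(J,S-i)$. Hence
\begin{equation}\label{eq:drop}
F(J,S)-F(J,S-i)\le y^J_i(q^{J,S}_i-d_i)\qquad\text{for }i\in S.
\end{equation}
Put $s_r=32\theta\,2^{-r}$. The score $F(J)$ is nonincreasing in $d_i$. By \eqref{eq:drop}, it varies by at most $s_{r_J(i)}$ over all bids $d_i$.

\subsection{Key Lemmas}
The first lemma shows that either a fixed price works or some list has a large score.

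\begin{lemma}\label{lem:witness}
Let bids be truthful. Suppose an independent set $O\subseteq G$ has $c_O\in P$, $v(O)\ge1$, and $c_i\le\theta$ for all $i\in O$. Then one of the following holds.
\begin{enumerate}
\item[(a)] Some $X\subseteq O$ has $\theta\one_X\in P$ and $v(X)\ge1/2$.
\item[(b)] Some list $J$ has $F(J)\ge2^{-17}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Since $v$ is XOS, there is $a\ge0$ with $a(O)=1$ and $a(X)\le v(X)$ for all $X\subseteq O$. Discard the sellers with $a_i=0$. Let $p$, supported on $O$, maximize $\sum_{i\in O}a_i\ln p_i$ subject to $Ap\le\one$. The optimality conditions give $\lambda\ge0$ with
\[
a_i=p_i(A^\top\lambda)_i\ \text{ for }i\in O,\qquad \sum_j\lambda_j=\lambda^\top Ap=1.
\]
If the sellers with $p_i>\theta$ have $a$-weight at least $1/2$, then (a) holds. Assume they do not.

Let $\mu_j=(\lambda_j+1/k)/2$ and $z=A^\top\mu$. Then $1/(2k)\le z_i\le1$, $z_i\ge a_i/(2p_i)$, and $\sum_{i\in O}z_ic_i\le1$. The sellers of $O$ with $z_ic_i>4a_i$ thus have $a$-weight at most $1/4$. So the set
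\[
L=\{i\in O:p_i\le\theta,\ z_ic_i\le4a_i\}
\]
has $a(L)\ge1/4$.

Draw the entries of $J$ independently from $\mu$, and fix $i\in L$. The sum $Z_r=\sum_{t\le2^r}A_{j_ti}$ has mean $2^rz_i$ and variance at most its mean. Apply Markov's inequality at the largest $r\ge0$ with $2^r\le1/(4z_i)$, if there is one. This $r$ is less than $R$, so $\Pr[2^{r_J(i)}\le1/(4z_i)]\le1/4$. Next take the least $r$ with $2^r\ge8/z_i$. It satisfies $r\le R$ and $2^r<16/z_i$, and Chebyshev's inequality gives $\Pr[Z_r<1]\le8/49<1/4$. Hence, with probability at least $1/2$,
\begin{equation}\label{eq:rate}
z_i/512\le y^J_i\le z_i/8.
\end{equation}
Fix a list $J$ for which \eqref{eq:rate} holds on a set $L'\subseteq L$ with $a(L')\ge1/8$.

Put $q_i=a_i/y^J_i$ on $L'$, and $q_i=0$ elsewhere. For $i\in L'$ we have $q_i\le2^{10}p_i\le2^{10}\theta\le1/(2K)$ and $y^J_ic_i\le a_i/2$. Lemma~\ref{lem:thin}, with $\sigma=2^{10}$ and $\Delta=k$, gives $X\subseteq L'$ with $q_X\in P$ and $a(X)\ge2^{-16}$. The vector $q_X$ is admissible for $(J,X)$, so $F(J)\ge a(X)/2\ge2^{-17}$. \qed
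\end{proof}

For each level $r$ and each level-$r$ prefix $h$, draw an independent exponential variable $\xi(h)$ of mean $1$. Define
\[
\gamma_r=2^{-21}K^{-2}2^{-r},\qquad N(J)=\sum_{r=0}^R\gamma_r\xi(J^r).
\]
Let $(J^*,S^*)$ maximize $F(J,S)+N(J)$. Call seller $i$ \emph{stable} if its deciding prefix in $J^*$ is the same for all bids $d_i>0$. Stability depends only on the noise and the other bids.

\begin{lemma}\label{lem:stable}
For every bid vector, with probability at least $1/2$ all sellers in $G$ are stable.
\end{lemma}
\begin{proof}
Call $F(J)+N(J)$ the \emph{total} of $J$. The \emph{lead} of a level-$r$ prefix $h$ is the best total of a list extending $h$ minus the best total of any other list. If $k=1$ there is only one list and nothing to prove.

Condition on all noise except $\xi(h)$. The lead of $h$ is then $\gamma_r\xi(h)$ plus a constant. By the form of the exponential tail,
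\[
\Pr[\text{lead of }h>s_r]\ge e^{-s_r/\gamma_r}\Pr[\text{lead of }h\ge0].
\]
Sum over the level-$r$ prefixes. The events on the left are disjoint, and those on the right cover the probability space. So the level-$r$ prefix of $J^*$ has lead above $s_r$ with probability at least $1-s_r/\gamma_r=1-1/(8K)$. With probability at least $1/2$, this holds at all $R+1\le4K$ levels. Assume that it does.

Suppose $i$ changes its bid, and the newly chosen list $J'$ gives it a different deciding prefix. Let $r$ be the first level at which $J'$ and $J^*$ differ. Then $r\le r_{J^*}(i)$. The shorter prefixes agree and do not decide $i$, so also $r\le r_{J'}(i)$. The change of bid therefore moves the totals of $J^*$ and $J'$ in the same direction, each by at most $s_r$. Before the change, $J^*$ led $J'$ by more than $s_r$. It still leads afterwards, a contradiction. \qed
\end{proof}

Define $\textsc{Core}(G,V)$ to buy the stable members of $S^*$. Each is paid its threshold for belonging to $S^*$.

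\begin{lemma}\label{lem:core}
\textsc{Core} is individually rational, universally truthful and budget feasible. In case (b) of Lemma~\ref{lem:witness}, its expected value is at least $2^{-19}V$.
\end{lemma}
\begin{proof}
Fix the noise and the bids other than $d_i$. If $i$ is not stable, it never wins. If it is stable with deciding prefix $h$, then for every bid the chosen pair is the best one whose list extends $h$. On these pairs $i$ has a fixed rate $y$. Lemma~\ref{lem:threshold}, with $\varphi(d_i)=yd_i$, gives truthfulness and individual rationality. For a winner $i$, the pair $(J^*,S^*-i)$ is among these pairs, so \eqref{eq:drop} gives $t_i\le q^{J^*,S^*}_i$. The payments thus lie in $P$.

There are $k^{2^r}$ prefixes at level $r$. The largest of their variables $\xi$ has mean at most $1+2^r\ln k\le2^rK$. Hence
\[
\Ex[\max_JN(J)]\le\sum_{r=0}^R\gamma_r2^rK\le2^{-19}.
\]
Admissibility and (b) give $v(S^*)\ge F(J^*,S^*)\ge2^{-17}-\max_JN(J)$. By Lemma~\ref{lem:stable}, all of $S^*$ is bought with probability at least $1/2$. The expected value is therefore at least $2^{-18}-2^{-19}=2^{-19}$. \qed
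\end{proof}

\subsection{Mechanism}\label{sec:xosmech}
We may assume $\eta\ge\theta$. Let $\Pi=\{\min(2^t\theta,\eta):t=0,1,\dots\}$, so that $|\Pi|=O(\log(2+\eta K^3))$. Let $\sigma=1$ if $\eta\le1/(2K)$, and $\sigma=2$ otherwise.

\mech{Mechanism 3}{ (XOS values, $k$ budgets). Run one of the following, chosen uniformly.
\begin{enumerate}
\item Offer $\tau$ the price $1$.
\item Offer all sellers one uniformly random price $\pi\in\Pi$. Among those who accept, buy at this price a most valuable independent set $X$ with $\pi\one_X\in\sigma P$.
\item Put each seller in a sample $T$ independently with probability $1/2$. Let $V$ be one eighth of the optimum on $T$, computed from the bids. If $V>0$, run $\textsc{Core}(E\setminus T,V)$.
\end{enumerate}}

\begin{proof}[of Theorem~\ref{thm:xos}]
The first two branches use fixed offers, and sampled sellers never win. Together with Lemma~\ref{lem:core}, this gives individual rationality, universal truthfulness and $\sigma$-feasibility.

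Let $O$ be optimal, and let $a$ be an additive function with $a\le v$ and $a(O)=\OPT$. Put $O'=\{i\in O:c_i\le\theta\}$.

Suppose first that $a(O')<\OPT/2$. Round each cost in $O\setminus O'$ up to the next price in $\Pi$, and let $O_\pi$ be the set rounded to $\pi$. Then $\pi\one_{O_\pi}\in2P$. Price $\pi$ obtains value at least $a(O_\pi)/16$: this is immediate if $\sigma=2$, and follows from Lemma~\ref{lem:thin} if $\sigma=1$. So branch 2 obtains at least $\OPT/(32|\Pi|)$ in expectation.

Now suppose $a(O')\ge\OPT/2$. If $v(\tau)\ge a(O')/16$, branch 1 obtains at least $\OPT/32$. Otherwise $a(O'\cap T)$ has variance at most $a(O')^2/64$. By Chebyshev's inequality, with probability at least $3/4$ both $a(O'\cap T)$ and $a(O'\setminus T)$ are at least $a(O')/4\ge\OPT/8$. For every such $T$,
\[
\OPT/64\le V\le\OPT/8\le v(O'\setminus T),
\]
so Lemma~\ref{lem:witness} applies to $O'\setminus T$. If (a) holds for some such $T$, the price $\theta$ obtains at least $\OPT/128$, and branch 2 obtains at least $\OPT/(128|\Pi|)$. If (b) holds for all such $T$, branch 3 obtains $\Omega(\OPT)$ by Lemma~\ref{lem:core}. \qed
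\end{proof}

\section{Subadditive functions}\label{sec:subadditive}
Finally, we drop convexity, the enlargement of $P$, and the assumption of small costs.

\begin{theorem}\label{thm:general}
For every monotone subadditive valuation, every independence system and every payment region, there is an individually rational, universally truthful, budget feasible mechanism that is $16\log_2^2(8n)$-competitive.
\end{theorem}

The mechanism selects a uniformly random affordable set and then posts prices to it. A seller who lowers its bid can at most double the number of affordable sets. So with probability at least $1/2$ it has no way to change the selection by doing so.

\subsection{Key Lemmas}
The first lemma is the symmetry argument of Bei et al.~\cite{bcgl}, applied to a general region.

\begin{lemma}\label{lem:mirror}
For every set $S$ there is a distribution $D_S$ on $P$ such that, for all $x\in P$,
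\[
\Ex_{q\sim D_S}\,|\{i\in S:x_i\le q_i\}|\ge|S|/2.
\]
\end{lemma}
\begin{proof}
Write $M(q,x)=|\{i\in S:x_i\le q_i\}|$. Then $M(q,x)+M(x,q)\ge|S|$. Let $Y\subseteq P$ be finite. Against any distribution of $x$ on $Y$, an independent copy $q$ earns at least $|S|/2$. By the minimax theorem, one distribution works for all $x\in Y$.

The function $M(\cdot,x)$ is bounded and upper semicontinuous. So the distributions that work for $x$ form a closed subset of the weakly compact space of distributions on $P$. These subsets have the finite intersection property, and hence a common point. \qed
\end{proof}

Call $S$ \emph{$\omega$-dense} if $v(X)\ge\omega|X|$ for all $X\subseteq S$. Let $H=\lceil\log_2(2n)\rceil$, and let $\omega_t=2^{-t}v(\tau)$ for $0\le t\le H$.

\begin{lemma}\label{lem:peel}
An optimal set $O$ has $\omega_t$-dense subsets $O_t$ with $\sum_{t=0}^H\omega_t|O_t|\ge\OPT/4$.
\end{lemma}
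\begin{proof}
Put $O_{H+1}=O$. For $t=H,\dots,0$, obtain $O_t$ from $O_{t+1}$ by repeatedly deleting a subset $X$ with $v(X)<\omega_t|X|$. Then $O_t$ is $\omega_t$-dense. Subadditivity gives $v(O_{t+1}\setminus O_t)\le\omega_t|O_{t+1}|$ and $v(O_0)\le\omega_0|O_0|$. Summing, we get $\OPT\le\omega_Hn+2\sum_{t=0}^H\omega_t|O_t|$. Finally, $\omega_Hn\le v(\tau)/2\le\OPT/2$. \qed
\end{proof}

\subsection{Mechanism}
\mech{Mechanism 4}{ (subadditive values, any $P$)
\begin{enumerate}
\item Independently draw a uniform $t\in\{0,\dots,H\}$, a uniformly random order on all subsets of $E$, and a vector $q^S\sim D_S$ for each set $S$.
\item For a vector $x\ge0$, let $\mathcal{F}(x)$ be the family of independent $\omega_t$-dense sets $S$ with $x_S\in P$. Let $S(x)$ be its first member in the order. Put $S=S(d)$.
\item Buy from each $i\in S$ such that $S(0,d_{-i})=S$ and $d_i\le q^S_i$. Pay it $\min\{q^S_i,b_i\}$, where $b_i=\max\{z:(z,d_{-i})_S\in P\}$.
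\end{enumerate}}

\begin{proof}[of Theorem~\ref{thm:general}]
The payments are dominated by $q^S\in P$, so the mechanism is budget feasible.

Fix the random choices and $d_{-i}$, and let $S^0=S(0,d_{-i})$. If $i\notin S^0$, it never wins. Suppose $i\in S^0$. Since $\mathcal{F}(d)\subseteq\mathcal{F}(0,d_{-i})$, we have $S(d)=S^0$ exactly when $d_{S^0}\in P$. So $i$ wins exactly when $d_i\le\min\{q^{S^0}_i,b_i\}$, with $b_i$ computed for $S^0$. This number does not depend on $d_i$ and is the payment. Truthfulness and individual rationality follow.

Now fix $t$, let bids be truthful, and assume $O_t\neq\emptyset$. The set $S$ is uniform on $\mathcal{F}(c)$, which contains every subset of $O_t$. Its entropy is therefore at least $|O_t|$ bits, and $s=\Ex|S|\ge1/2$. By subadditivity and concavity of entropy, the entropy is at most $s\log_2(en/s)\le s\log_2(8n)$. Thus $s\ge|O_t|/\log_2(8n)$.

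Deleting $i$ maps $\mathcal{F}(0,c_{-i})$ into $\mathcal{F}(c)$, and each set has at most two preimages. Conditioned on $S$, the event $S(0,c_{-i})=S$ therefore has probability $|\mathcal{F}(c)|/|\mathcal{F}(0,c_{-i})|\ge1/2$. This event is independent of $q^S$. By Lemma~\ref{lem:mirror} with $x=c_S$, the expected number of winners is at least $s/4$.

Since $S$ is $\omega_t$-dense, the expected value is at least $\omega_t|O_t|/(4\log_2(8n))$. Average over the $H+1\le\log_2(8n)$ values of $t$ and apply Lemma~\ref{lem:peel}. \qed
\end{proof}

\end{document}
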